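# Learning with Unknown Products of Base Kernels in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many useful kernels are non-linear combinations of simpler ones. The standard example is the Gaussian kernel with one bandwidth per feature, which is a product of powers of one-dimensional kernels. Choosing the powers is a non-convex problem with exponentially many candidates. In this paper we consider $p$ normalized base kernels with non-negative values, and assume that some unknown product of their powers separates the data with margin $\gamma$. We show that a classifier can then be learned in time $p^{O(\log^3(2/\gamma))}$, under every distribution and with no bound on the powers. The method has two stages: it builds one explicit kernel from unlabeled data, and then trains a standard kernel classifier. It does not recover the powers. The proof shows that, on any finite sample, a unit-norm function in the product space is uniformly close to a ratio of two votes of rules, each involving only a polylogarithmic number of base kernels. An exponent of order $\log(1/\gamma)$ is necessary for label-free kernels and for statistical query algorithms.

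## 1. Introduction

Multiple Kernel Learning (MKL) asks the user for base kernels $K_1,\dots,K_p$ and leaves their combination to the learning algorithm. For linear combinations the problem is convex (Lanckriet et al., 2004). Kumar et al. (2012) proposed a more general view. They map a pair of instances to the *K-example* $z_{xx'}=(K_1(x,x'),\dots,K_p(x,x'))$, and call $h$ a *K-classifier* if $h(z_{xx'})$ is a positive semi-definite (PSD) kernel. Their algorithm, like its analysis by Kar (2013), is for linear $h$. They leave non-linear K-classifiers to future work.

The basic non-linear K-classifier is the monomial $h(z)=\prod_i z_i^{\theta_i}$. Indeed, the functions on $\mathbb R^p$ that are K-classifiers for all base kernels are exactly the everywhere convergent power series with non-negative coefficients (FitzGerald et al., 1995). A single monomial already contains one of the oldest kernel learning problems, that of choosing the bandwidths in

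$$K^\theta(x,x')=\exp\Big(-\sum_{i=1}^p\theta_i(x_i-x_i')^2\Big). \tag{1}$$

This is also known as automatic relevance determination. It is statistically easy: polynomially many examples suffice to compete with the best $\theta$ (Srebro & Ben-David, 2006). The difficulty is computational.

Earlier work has followed two main routes. The first optimizes the parameters locally (Weston et al., 2000; Chapelle et al., 2002; Varma & Babu, 2009; Cortes et al., 2009). Guarantees for iterative methods of this kind rely on special distributions and targets (e.g., Zhu et al., 2025). The second keeps the problem convex, by using structured norms or bounded degree (Bach, 2008; Afkanpour et al., 2013) or by restricting to rotation-invariant kernels (Kothari & Livni, 2020). Neither route gives an efficient learner from the sole promise that some kernel (1) has margin $\gamma$. The distribution-free running times that we can extract from known techniques are all exponential in a power of $p$ or of $1/\gamma$ (Section 2.1).

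In this paper we show that this promise suffices for learning in time $p^{O(\log^3(2/\gamma))}$. The bound is polynomial for every fixed margin and quasi-polynomial for inverse polynomial margins. It holds for products of arbitrary normalized base kernels with non-negative values, accessed only through their values. The product may involve all $p$ kernels, with arbitrarily large powers. For K-classifiers with $s$ monomials, the exponent grows by a factor $s^2$.

The result rests on a structural fact. A large-margin classifier for a product kernel can depend on interactions among all the base kernels. Nevertheless, its predictions on any sample are reproduced by a weighted vote of rules, each of which looks at only $O(\log^3(2/\gamma))$ of them. For (1), this is a vote of shallow axis-parallel decision trees, whose depth does not depend on the dimension or on the bandwidths.

We also show that quasi-polynomial complexity cannot be avoided by label-free kernels or by statistical query algorithms, and we explain the role of each assumption. Our results are theoretical, and the constants are far from practical.

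## 2. Method

Examples $(x,y)$ are drawn from a distribution $P$ on $\mathcal X\times\{\pm1\}$. We are given $p\ge2$ PSD base kernels with

$$0\le K_i(x,x')\le 1,\qquad K_i(x,x)=1 .$$

Each base kernel comes with a pseudometric $d_i$ and a set of allowed exponents, in one of two ways:

* In general, $d_i=\sqrt{1-K_i}$ and the exponents are the non-negative integers.
* If $K_i=\exp(-d_i^2)$ for a pseudometric $d_i$ that embeds isometrically in a Hilbert space, we may use this $d_i$ and allow all non-negative real exponents.

In both cases $K_i^{\theta_i}$ is PSD, with the convention $0^0=1$. For an exponent vector $\theta$ and a probability distribution $\mu$ over exponent vectors, write

$$K^\theta=\prod_{i=1}^pK_i^{\theta_i},\qquad K_\mu=\mathbb E_{\theta\sim\mu}K^\theta .$$

Fix a margin $\gamma\in(0,1]$ and put $\ell=\lceil\ln(16/\gamma)\rceil$.

**Definition.** The *scale* of $\theta$ is the set of exponent vectors $\theta'\ge\theta$ such that $\theta_i'\le2\theta_i$ for all but at most $\ell$ indices $i$. The distribution $\mu$ has *$s$ scales* if the union of $s$ such sets has $\mu$-probability at least $1-\gamma^2/16$.

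A single product has one scale, and a combination of $s$ products has $s$ scales. Linear combinations, and polynomial combinations of degree at most $\ell$, lie in the scale of $\theta=0$. The Matérn (including Laplace) and rational quadratic kernels with per-feature bandwidths are mixtures of the Gaussian kernels $K^{\lambda\theta}$, where $\lambda$ has an inverse gamma or a gamma distribution. For a fixed shape parameter they therefore have $O(\ell)$ scales.

Our kernel is built from threshold tests on single coordinates of a K-example. A *stump* with landmarks $(c,c')$ is a test

$$d_i(x,c)\le r\,d_i(c',c),\qquad i\in\{1,\dots,p\},\quad r\in\{0,\tfrac1p,\tfrac2p,\dots,1\}.$$

Let $A_{cc'}(x,x')$ be the fraction of these $p(p+1)$ tests on which $x$ and $x'$ have the same outcome. The first stage draws unlabeled instances $x_1,\dots,x_n$ and returns

$$\hat K(x,x')=\Big(\frac1{n^2}\sum_{j,j'=1}^nA_{x_jx_{j'}}(x,x')^{\,t}\Big)^m, \tag{2}$$

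with integers $t,m$ specified in Theorem 3.1. The second stage trains a hinge-loss classifier with $\hat K$ on fresh labeled data.

The kernel (2) is the probability that $x$ and $x'$ fall in the same part of a random partition, formed by choosing $m$ landmark pairs and $t$ stumps for each pair. So it is PSD with unit diagonal. It is a relative of random forest kernels (Scornet, 2016) and of kernels built from distance comparisons (Kleindessner & von Luxburg, 2017).

The reason it works is as follows. The unknown product defines an unknown metric. A unit-norm function in its Hilbert space is negligible outside $O(\gamma^{-2})$ small balls of this metric, and near any one ball it is close to a low-order polynomial. We show that, under any distribution, a few stumps isolate the neighborhood of one ball. Duality then turns these local descriptions into a global one.

### 2.1. Connection to Polynomial and Rational Approximation

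For $K_i(x,x')=\mathbf 1\{x_i=x_i'\}$ on $\{0,1\}^p$, the conjunction of all $p$ bits has unit norm in the product space. Approximating it by a polynomial takes degree $\Theta(\sqrt p)$ (Nisan & Szegedy, 1994). So polynomial approximation leads to running times exponential in a power of $p$.

Rational approximation avoids this obstacle (Beigel et al., 1995; Klivans et al., 2004). However, a margin-$\gamma$ classifier may need $\gamma^{-2}$ support vectors. Approximating each term separately and clearing denominators gives time $p^{\tilde O(\gamma^{-2})}$. Our main step is to find a single denominator of polylogarithmic order that serves all the terms.

### 2.2. Connection to Learning Decision Trees

Among $k$ distinct Boolean vectors, one can be isolated by $\log_2k$ coordinate tests: split repeatedly, and keep the side with fewer vectors. This idea underlies the quasi-polynomial algorithms of Ehrenfeucht & Haussler (1989) and Wigderson & Yehudayoff (2016), and we borrow it. We also borrow random threshold cuts from explainable clustering (Makarychev & Shan, 2021).

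Here the vectors are replaced by balls, which every test may cut. The mass that leaks through a test is then amplified by the growth of the local polynomial. Lemma 3.4 controls both effects, with a number of tests that does not depend on $p$.

## 3. Theoretical Results

All proofs are in the appendix. We use the notion of a good kernel from Srebro (2007).

**Definition.** A kernel $K$ is *$(\epsilon,\gamma)$ good in hinge loss* for $P$ if some $f$ with $\|f\|_K\le1$ has $\mathbb E\,[1-yf(x)/\gamma]_+\le\epsilon$.

**Theorem 3.1.** *There is an absolute integer constant $C$ such that the following holds for base kernels as in Section 2. Suppose that some $\mu$ with $s$ scales and some $f$ with $\|f\|_{K_\mu}\le1$ satisfy $P[yf(x)<\gamma]\le\eta$. For $\epsilon,\delta\in(0,1)$, set*

$$t=C\ell^2,\qquad m=Cs\ell,\qquad n=\big\lceil p^{Cs\ell^2}\epsilon^{-2}\ln(e/\delta)\big\rceil .$$

*Then, with probability at least $1-\delta$ over the unlabeled sample, the kernel (2) is $(\epsilon+\eta\,p^{Cs\ell^2},\hat\gamma)$ good in hinge loss, where*

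$$\hat\gamma\ge p^{-O(s^2\ell^3)}\Big(\frac{\epsilon}{\ln(e/\delta)}\Big)^{O(s\ell)} .$$

In running times, arithmetic operations and evaluations of the $d_i$ have unit cost.

**Corollary 3.2.** *Suppose that the assumption of Theorem 3.1 holds with $\eta=0$. Given $s$ and $\gamma$, a classifier with error at most $\epsilon$ can be learned with probability $1-\delta$ in time*

$$p^{O(s^2\log^3(2/\gamma))}\cdot\mathrm{poly}\big(1/\epsilon,\ln(1/\delta)\big).$$

*In particular, the exponent is $O(\log^3(2/\gamma))$ for every distribution on $\mathbb R^p\times\{\pm1\}$ that some Gaussian kernel (1) separates with margin $\gamma$.*

Two lemmas carry the proof. To state them, fix a finite set $U\subset\mathcal X$ from which all landmarks are taken.

* A *cell of width $t$* prescribes the outcomes of at most $t$ stumps that share a landmark pair.
* A *box of depth $m$ and width $t$* is an intersection of at most $m$ such cells. The whole space is a box.
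* A *vote* is a convex combination of functions $\pm\mathbf 1_W$, where the $W$ are boxes.

Votes take values in $[-1,1]$. The product of votes of depths $m$ and $m'$ is a vote of depth $m+m'$.

The first lemma is the structural result.

**Lemma 3.3.** *Let $\mu$ be supported on one scale, let $\|f\|_{K_\mu}\le1$, and let $U$ be finite. There are votes $N,D$ of depth $O(\ell)$ and width $O(\ell^2)$ such that, for all $x\in U$,*

$$D(x)\ge p^{-O(\ell^2)}\qquad\text{and}\qquad\Big|\frac{N(x)}{D(x)}-f(x)\Big|\le4e^{-\ell}.$$

*The implied constants are absolute.*

The second lemma supplies the boxes. For an exponent vector $\theta$, define

$$u_i=1-K_i^{\theta_i},\qquad \Delta(x,x')=\Big(\frac1{2\ell}\sum_{i=1}^pu_i(x,x')\Big)^{1/2}. \tag{3}$$

Each $u_i$ is half a squared feature-space distance. Hence $\Delta$ is a pseudometric, and $\Delta\le\sqrt p$.

**Lemma 3.4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\nu$ be a non-zero finite measure on $U$, supported on $k\le e^{2\ell}$ balls of $\Delta$-radius $1$ with centers in $U$. Let $q\ge2\ell$ be an integer. Then there are a box $W$ of depth $4\ell$ and width $O(q\ell)$, and a center $c$, such that*

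$$\nu(W)\ge p^{-O(q\ell)}\nu(U)\qquad\text{and}\qquad\int_W\big(1+\Delta(x,c)^2\big)^q\,d\nu\le C_0^{\,q}\,\nu(W).$$

## 4. Limits of the Result

The quasi-polynomial loss is not special to the kernel (2).

**Proposition 4.1.** *Let $x$ be uniform on $\{\pm1\}^p$, and suppose that $r=\lfloor\log_2(1/\gamma)\rfloor$ satisfies $1\le r\le\sqrt p$. There are $M\ge p^{r/2}$ pairwise uncorrelated labelings, each separated with margin $\gamma$ by some kernel (1). Suppose a random kernel with diagonal at most $1$ is chosen without seeing labels, and for each of these labelings is $(1/2,\hat\gamma)$ good with probability at least $1/2$. Then $\hat\gamma\le\sqrt{8/M}$.*

Learning $M$ pairwise uncorrelated labelings by statistical queries takes $M^{\Omega(1)}$ queries or tolerance $M^{-\Omega(1)}$ (Blum et al., 1994). So the exponent $\Omega(\log(1/\gamma))$ is also necessary for these algorithms, which do use the labels.

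The three main assumptions play the following roles.

**Non-negative values.** The base kernels $x_ix_i'$ on $\{\pm1\}^p$ take negative values, and their products separate all $2^p$ parities with margin $1$. The proof of Proposition 4.1 then gives $\hat\gamma\le\sqrt{8/2^p}$. So Theorem 3.1 fails without this assumption.

**Few scales.** Take $K_i=\mathbf 1\{x_i=x_i'\}$ and a DNF formula with terms $T_1,\dots,T_s$. Let $\theta^a$ indicate the variables of $T_a$. For the kernel $\frac12+\frac1{2s}\sum_aK^{\theta^a}$, the function $\sum_aT_a-\frac12$ has squared norm at most $2s^2+\frac12$. So the formula is separated with $s+1$ scales and margin $1/(4s)$. An exponent polylogarithmic in $s$ would therefore learn polynomial-size DNF in quasi-polynomial time. The best bound we know for that problem is $2^{\tilde O(p^{1/3})}$ (Klivans & Servedio, 2004).

**Separability.** Theorem 3.1 tolerates only a quasi-polynomially small fraction of margin violations. Competing with the best classifier under arbitrary label noise would include, by the previous example with one term, agnostic learning of conjunctions. There too the best bound we know is $2^{\tilde O(p^{1/3})}$ (Diakonikolas et al., 2025).

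## 5. Conclusions and Future Work

On separable data, not knowing the right product of normalized non-negative base kernels costs only a quasi-polynomial factor. The non-convex search over the exponents can be replaced by one kernel computed from unlabeled data.

Several questions remain. For a single product, the best exponent for label-free kernels lies between $\log(1/\gamma)$ and $\log^3(1/\gamma)$. Our method uses quasi-polynomially many examples, although polynomially many suffice with unlimited computation. It would also be interesting to know whether a similar guarantee holds for noisy regression with unknown bandwidths.

## Appendix: Proofs

### A.1. Proof of Lemma 3.4

**A random stump.** Let $c,c'\in U$ with $\tau=\Delta(c,c')>0$. Choose $i$ with probability proportional to $u_i(c,c')$, and choose $r$ uniformly from $\{0,\frac1p,\dots,\frac{p-1}p\}$. The resulting stump is always passed by $c$ and failed by $c'$. We claim that

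$$\Pr[\text{the stump separates }x\text{ from }x']\le2/\tau\qquad\text{whenever }\Delta(x,x')\le1. \tag{4}$$

Given $i$, the triangle inequality shows that the separating values of $r$ lie in an interval of length $d_i(x,x')/d_i(c,c')$. So the conditional probability is at most

$$\min\Big\{1,\frac{d_i(x,x')}{d_i(c,c')}\Big\}+\frac1p .$$

We have $u_i=\psi(d_i^2)$, where $\psi(v)$ is $1-(1-v)^{\theta_i}$ or $1-e^{-\theta_iv}$. In both cases $\psi$ is concave and non-decreasing with $\psi(0)=0$. Hence the minimum above is at most $\sqrt{u_i(x,x')/u_i(c,c')}$. Averaging over $i$ and applying Cauchy–Schwarz bounds the probability by $\Delta(x,x')/\tau+1/p$. Since $\tau\le p$, this proves (4).

**A potential.** Assign each point in the support of $\nu$ to a center within distance $1$. This gives disjoint clusters $B_1,\dots,B_k$ with centers $c_1,\dots,c_k$. We will repeatedly restrict $\nu$ to cells. Let $w_j$ be the current mass of $B_j$, let $w_*=\max_jw_j$, and define

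$$Z_A=\sum_j(w_j/w_*)^{1/A}.$$

This is a soft count of the clusters. It lies in $[1,k]$ and is non-decreasing in $A$.

**Claim.** *Let $A\ge100$ and $\tau_*=3000$. Suppose that $w_a=w_*$, that $w_b\ge e^{-A/100}w_*$, and that $\tau=\Delta(c_a,c_b)\ge\tau_*$. Then there is a cell of width $t'=\lceil20A/\ln\tau\rceil$ such that, after restricting to it,*

$$w_*^{\rm new}\ge e^{-3A/100}w_*\qquad\text{and}\qquad Z_A^{\rm new}\le e^{-1/2}Z_A .$$

To prove the claim, draw $t'$ independent random stumps for $(c_a,c_b)$. Note that $t'\le3A$. Let $W_0$ be the cell that passes all of them, and $W_1$ the cell that fails all of them. Let $\pi_0$ be the fraction of the mass of $B_a$ that lies in $W_0$, and $\pi_1$ the fraction of the mass of $B_b$ that lies in $W_1$. Applying (4) to a random point of each cluster and its center gives

$$\mathbb E\,\pi_0\pi_1\ge(1-4/\tau)^{t'}\ge e^{-8t'/\tau}\ge e^{-A/100}.$$

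Let $\lambda_j$ be the fraction of the mass of $B_j$ that is separated from $c_j$ by at least $t'/2$ of the stumps, with $\lambda_j=0$ if $w_j=0$. By (4),

$$\mathbb E\lambda_j\le2^{t'}(2/\tau)^{t'/2}\le\tau^{-t'/4}\le e^{-5A}.$$

Let $\omega$ be the probability vector proportional to $(w_j^{1/A})_j$, and put $\bar\lambda=\sum_j\omega_j\lambda_j$. Then

$$\mathbb E\big[\pi_0\pi_1-e^{4A}\bar\lambda\big]\ge e^{-A/100}-e^{-A}\ge e^{-A/50}.$$

So we can fix stumps for which $\pi_0,\pi_1\ge e^{-A/50}$ and $\bar\lambda\le e^{-4A}$. Restricting to either $W_0$ or $W_1$ then gives the stated bound on $w_*^{\rm new}$.

Each center disagrees with the outcomes prescribed by at least one of the two cells on at least $t'/2$ stumps. Choose a cell for which the centers that disagree in this way have $\omega$-mass at least $1/2$. Each such center $c_j$ has $w_j^{\rm new}\le\lambda_jw_j$. By Jensen's inequality,

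$$\frac{\sum_j(w_j^{\rm new})^{1/A}}{\sum_jw_j^{1/A}}\le\frac12+\sum_j\omega_j\lambda_j^{1/A}\le\frac12+\bar\lambda^{1/A}\le\frac12+e^{-4}.$$

Therefore $Z_A^{\rm new}\le e^{0.03}(\frac12+e^{-4})Z_A\le e^{-1/2}Z_A$, which proves the claim.

**Large distances first.** Define

$$\tau_0=\tau_*p,\qquad\tau_{v+1}=\max\big\{\tau_*,\ \tau_v^{1/(48\ell)}\big\},$$

and let $V$ be the first index with $\tau_V=\tau_*$. We run phases $v=0,\dots,V-1$. In phase $v$ we apply the claim with $A_v=400q\ln\tau_v$, as long as some cluster has mass at least $\tau_v^{-4q}w_*$ and has its center at distance at least $\tau_{v+1}$ from the center of the currently heaviest cluster. Ties are broken by index.

Each step uses width at most $\lceil20A_v/\ln\tau_{v+1}\rceil=O(q\ell)$. The potential shrinks by a factor $e^{-1/2}$ at each step. It does not grow between phases, because $A_v$ decreases. So there are at most $2\ln k\le4\ell$ steps in all phases together.

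Let $W$ be the intersection of the chosen cells, and let $c$ be the center of the final heaviest cluster. A step in phase $v$ multiplies $w_*$ by at least $\tau_v^{-12q}$. Hence

$$\nu(W)\ge\tau_0^{-48q\ell}\,\nu(U)/k\ge p^{-O(q\ell)}\nu(U).$$

**The moment bound.** Let $c^{(v)}$ be the heaviest center at the end of phase $v$. At that time, each cluster whose center is at distance at least $\tau_{v+1}$ from $c^{(v)}$ has mass below $\tau_v^{-4q}w_*$. If there are later phases, then $\tau_{v+1}=\tau_v^{1/(48\ell)}$, and all later steps together multiply $w_*$ by at least $\tau_{v+1}^{-48q\ell}=\tau_v^{-q}$.

Masses never increase. So each of these clusters ends with less than $\tau_v^{-3q}$ times the final $w_*$. In particular, none of them is the final heaviest cluster, and so $\Delta(c,c^{(v)})<\tau_{v+1}$. By the triangle inequality, every point of the support with $\Delta(x,c)>3\tau_{v+1}$ belongs to one of them. Since $k\le e^q$,

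$$\nu\big(W\cap\{\Delta(x,c)>3\tau_{v+1}\}\big)\le e^q\,\tau_v^{-3q}\,\nu(W).$$

Split $W$ into the ball $\Delta(x,c)\le3\tau_*$ and the shells $3\tau_{v+1}<\Delta(x,c)\le3\tau_v$. This gives

$$\frac1{\nu(W)}\int_W\big(1+\Delta(x,c)^2\big)^qd\nu\le(10\tau_*^2)^q+\sum_{v<V}\Big(\frac{10e}{\tau_v}\Big)^q .$$

The numbers $\tau_{V-1},\dots,\tau_0$ exceed $3000$ and at least double at each step, so the last sum is at most $1$. The lemma follows with $C_0=20\tau_*^2$. ∎

### A.2. Proof of Lemma 3.3

Let $\mu$ be supported on the scale of $\theta$, define $\Delta$ by (3), and put $\xi=e^{-\ell}$. For $\theta'$ in this scale, write $u_i'=1-K_i^{\theta_i'}$. Then $u_i\le u_i'\le1$ for all $i$, and $u_i'\le2u_i$ for all but $\ell$ indices. Hence

$$K_\mu\le\prod_i(1-u_i)\le e^{-2\ell\Delta^2}\qquad\text{and}\qquad\sum_iu_i'\le\ell\,(4\Delta^2+1). \tag{5}$$

Also $|f|\le1$, since $K_\mu$ has unit diagonal. Set $B=eC_0$ and $q=\lceil100B^2\rceil\ell$.

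**Step 1: few centers.** Start from $g=0$. While some $x\in U$ has $|f(x)-g(x)|>\xi$, add $\xi\,\mathrm{sign}(f(x)-g(x))\,K_\mu(x,\cdot)$ to $g$. As in the perceptron analysis, each update lowers $\|f-g\|^2$ by at least $\xi^2$. We end with

$$g=\xi\sum_{j=1}^k\pm K_\mu(c_j,\cdot),\qquad k\le\xi^{-2},\qquad|f-g|\le\xi\ \text{ on }U.$$

Let $U_0$ be the set of points of $U$ within $\Delta$-distance $1$ of some $c_j$. By (5),

$$|f|\le\xi+k\xi^3\le2\xi\quad\text{on }U\setminus U_0. \tag{6}$$

**Step 2: approximation around one center.** For $c\in U$, let

$$\Psi_c(x)=\Big(\frac{1+\Delta(x,c)^2}{B}\Big)^q .$$

We construct a function $Q_c$ with

$$|f-Q_c|\le2\xi+\Psi_c/\xi\quad\text{on }U. \tag{7}$$

To do so, we replace each term $K_\mu(c_j,\cdot)$ of $g$ by an approximation with error at most $\xi^2+\Psi_c$. Since $k\xi\le1/\xi$, this gives (7).

If $\Delta(c_j,c)>\sqrt B+1$, replace the term by $0$. When $\Delta(x,c)\le\sqrt B$, the error is at most $\xi^2$ by (5). Otherwise it is at most $1\le\Psi_c(x)$.

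If $\Delta(c_j,c)\le\sqrt B+1$, expand $K^{\theta'}(c_j,x)=\prod_i(1-u_i'(c_j,x))$, keep the terms of degree less than $q$, and average over $\theta'\sim\mu$. By the Bonferroni inequalities, the error for each $\theta'$ is at most

$$\frac1{q!}\Big(\sum_iu_i'(c_j,x)\Big)^q\le\Big(\frac eq\sum_iu_i'(c_j,x)\Big)^q .$$

By (5) and the triangle inequality, $\sum_iu_i'(c_j,x)\le33B\ell\,(1+\Delta(x,c)^2)$. Our choice of $q$ makes the error at most $\Psi_c(x)$.

We next express these functions as votes. Each $u_i'(c_j,\cdot)$ is a non-decreasing function of $d_i(\cdot,c_j)$, takes values in $[0,1]$, and vanishes at distance zero. On $U$ it is therefore a non-negative combination, of total weight at most $1$, of the indicators

$$\mathbf 1\{d_i(x,c_j)>d_i(c',c_j)\},\qquad c'\in U.$$

So it is a vote of depth $1$, and the same holds for $u_i(c,\cdot)$. Expanding the products shows that $\xi p^{-q}Q_c$ and $(1+p)^{-q}\Psi_c$ agree on $U$ with votes of depth $q$.

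**Step 3: a ratio for each distribution.** We show that for every probability measure $\nu$ on $U$ there are functions $N$ and $D\ge0$ with

$$\int|N-fD|\,d\nu\le3\xi\int D\,d\nu\qquad\text{and}\qquad\int D\,d\nu\ge p^{-O(\ell^2)}. \tag{8}$$

If $\nu(U_0)\le\xi$, take $N=0$ and $D=1$, and use (6).

Otherwise, apply Lemma 3.4 to the restriction of $\nu$ to $U_0$. We obtain a box $W$ with $\nu(W)\ge p^{-O(\ell^2)}$, and a center $c$ with

$$\int_{W\cap U_0}\Psi_c\,d\nu\le e^{-q}\nu(W)\le\xi^3\nu(W). \tag{9}$$

There are two cases.

* If $\int_W\Psi_c\,d\nu\le\xi^2\nu(W)$, take $N=\mathbf 1_WQ_c$ and $D=\mathbf 1_W$. Then (8) follows from (7).
* If $\int_W\Psi_c\,d\nu>\xi^2\nu(W)$, take $N=0$ and $D=\mathbf 1_W\Psi_c$. By (9), at most a fraction $\xi$ of $\int D\,d\nu$ comes from $U_0$. Then (8) follows from (6) and $|f|\le1$.

Now multiply $N$ and $D$ by $\xi(1+p)^{-q}$. This preserves (8) and makes both functions votes of depth $4\ell+q=O(\ell)$ and width $O(\ell^2)$.

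**Step 4: one ratio for all points.** The pairs $(N,D)$ of such votes with $D\ge0$ on $U$ form a compact convex subset of $\mathbb R^U\times\mathbb R^U$. The payoff

$$\int\big(4\xi D-|N-fD|\big)\,d\nu$$

is continuous, concave in $(N,D)$, and linear in $\nu$. By (8), against every $\nu$ some pair has payoff at least $\kappa_0=p^{-O(\ell^2)}$. The minimax theorem gives a single pair such that

$$4\xi D(x)-|N(x)-f(x)D(x)|\ge\kappa_0\qquad\text{for all }x\in U.$$

Since $4\xi\le1$, this implies $D\ge\kappa_0$ and $|N/D-f|\le4\xi$ on $U$. ∎

### A.3. Proof of Theorem 3.1

For the analysis, give the instances $x_1,\dots,x_n$ their unseen labels, and let $U$ be the set of these instances. Call an example *regular* if $yf(x)\ge\gamma$.

**A vote on the sample.** Write $\mu=\sum_{a=0}^s\pi_a\mu_a$ as a mixture in which $\pi_0\le\gamma^2/16$ and each of $\mu_1,\dots,\mu_s$ is supported on one scale. Components of weight zero are omitted. By the formula for the norm of a sum of kernels,

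$$f=\sum_a\beta_af_a,\qquad\|f_a\|_{K_{\mu_a}}\le1,\qquad\beta_a\ge0,\qquad\sum_a\beta_a^2/\pi_a\le1.$$

It follows that $\sum_a\beta_a\le1$ and $\beta_0\le\gamma/4$.

Apply Lemma 3.3 to $f_1,\dots,f_s$ to obtain votes $N_a,D_a$ with $D_a\ge\kappa_0$. Since $4e^{-\ell}\le\gamma/4$, the sum $\sum_{a\ge1}\beta_aN_a/D_a$ is within $\gamma/2$ of $f$ on $U$. Clear denominators and define

$$F=\sum_{a=1}^s\beta_aN_a\prod_{\substack{1\le b\le s\\ b\ne a}}D_b .$$

For $C$ large enough, $F$ is a vote of depth $m$ and width $t$. At every regular sample point,

$$yF(x)\ge\kappa:=\tfrac\gamma2\,\kappa_0^{\,s}=p^{-O(s\ell^2)} .$$

The constant in this exponent does not depend on $C$.

**From the sample to $P$.** We sparsify the vote (Schapire et al., 1998) and use a sample compression argument (Littlestone & Warmuth, 1986). Draw $T=\lceil8\kappa^{-2}\ln(2n)\rceil$ signed boxes independently from the convex combination $F$. By Hoeffding's inequality and a union bound, some outcome has an average $F'$ with $yF'(x)\ge\kappa/2$ at every regular sample point.

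Let $G=\big(n^2(p(p+1))^t\big)^m$. Describe landmarks by their indices in the sample. Then there are at most $4G\,2^{tm}$ descriptions of a signed box, and a description of $F'$ refers to at most $2mT$ sample points. For a fixed description, the remaining sample points are independent of the function it defines. A union bound over descriptions shows that, with probability at least $1-\delta$,

$$P\big[yf(x)\ge\gamma,\ yF'(x)<\kappa/2\big]\le\frac{T\ln(4G\,2^{tm})+\ln(1/\delta)}{n-2mT}.$$

The first term of the numerator is $O(\kappa^{-2}tm\ln p\,\ln^2n)$. We have $\ln^2n=O(\sqrt n)$ and $\sqrt n\ge p^{Cs\ell^2/2}/\epsilon$. So, for $C$ large enough, $2mT\le n/2$ and the right-hand side is at most $\epsilon\kappa/3$.

The loss $[1-2yF'(x)/\kappa]_+$ vanishes when $yF'(x)\ge\kappa/2$, and it never exceeds $3/\kappa$. Hence

$$\mathbb E\,[1-2yF'(x)/\kappa]_+\le\epsilon+3\eta/\kappa\le\epsilon+\eta\,p^{Cs\ell^2}.$$

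**The norm of the vote.** Expanding (2) writes $\hat K$ as the average of $G$ kernels, each the indicator that $x$ and $x'$ lie in the same part of a partition. By repeating stumps and cells if necessary, every non-empty box defined by at least one stump is a part of one of these partitions. The whole space is a union of at most two parts of one partition. So every box indicator has $\hat K$-norm at most $\sqrt{2G}$, and so does $F'$.

The function $F'/\sqrt{2G}$ therefore witnesses the theorem with $\hat\gamma=\kappa/(2\sqrt{2G})$. Substituting the values of $n$, $t$ and $m$ gives the stated bound. ∎

### A.4. Proof of Corollary 3.2

Apply Theorem 3.1 with $\epsilon=\delta=1/100$, so that $\hat\gamma\ge p^{-O(s^2\ell^3)}$. Run averaged projected stochastic subgradient descent on the hinge loss at margin $\hat\gamma$, over the unit ball of $\hat K$. This loss is $1/\hat\gamma$-Lipschitz. So if $\hat K$ is good, $O(\hat\gamma^{-2})$ steps give expected loss at most $1/50$. By Markov's inequality, the two stages together produce a classifier of error at most $1/4$ with probability at least $0.9$. Their running time is polynomial in $p$, $n$ and $1/\hat\gamma$.

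The separability assumption holds for every reweighting of $P$. Boosting by filtering (Schapire, 1990) therefore gives error $\epsilon$ and confidence $1-\delta$, with polynomial overhead in the weak learner's cost, in $1/\epsilon$ and in $\ln(1/\delta)$. ∎

### A.5. Proof of Proposition 4.1

Use the parities $\chi_S(x)=\prod_{i\in S}x_i$ with $|S|=r$. They are pairwise uncorrelated, and there are $M=\binom pr\ge p^{r/2}$ of them.

On $\{\pm1\}$ we have $e^{-(x_i-x_i')^2}=(1-b)+b\,x_ix_i'$, where $b=(1-e^{-4})/2\ge1/4$. Let $\theta$ be the indicator of $S$. Then $K^\theta(x,x')-b^r\chi_S(x)\chi_S(x')$ is PSD, so $\|\chi_S\|_{K^\theta}\le2^r\le1/\gamma$. This gives the required margin.

Now let $\phi$ be the feature map of a kernel with diagonal at most $1$. Bessel's inequality gives

$$\sum_S\big\|\mathbb E\,\chi_S(x)\phi(x)\big\|^2\le1.$$

If the kernel is $(1/2,\hat\gamma)$ good for $\chi_S$, then the term for $S$ is at least $\hat\gamma^2/4$. So the kernel is good for at most $4/\hat\gamma^2$ of the labelings. Taking expectations over the kernel gives $M/2\le4/\hat\gamma^2$. ∎
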